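# Efficient Personalized PageRank Computation: The Limits of Variance-Reduced Monte Carlo in the Span Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liao et al. (SIGMOD 2023) compute Personalized PageRank (PPR) by combining random walks with power iterations and with progressive sampling from the residual. We determine how far this approach can be improved. We study *span methods*, which adaptively combine power iterations, batches of weighted α-random walks and arbitrary linear combinations. We assume that the number of nodes $n$ is polynomially large in $1/\alpha$, in the number $K$ of power iterations, in the number of batches and in the bit length of the walk weights.

On weighted directed graphs, the number of walks needed for a small $L1$-error $\epsilon$ has two phases. For $\epsilon\ge\alpha K$ it is $\Theta(n/\epsilon^2)$, so plain Monte Carlo is optimal. For $\epsilon<\alpha K$ it is $\Theta(n\Lambda^3/(\alpha K)^2)$, where $\Lambda=\ln(e+\alpha K/\epsilon)$, provided that $3\Lambda\le K\le c\Lambda/\alpha$ for a small constant $c$. Progressive sampling attains this bound once its power iterates are averaged. On simple unweighted digraphs, our lower bounds lose one logarithmic factor when $K$ is not too small. On weighted undirected graphs with polynomially bounded degree ratios, we obtain tight trade-offs at error $1/n$ for both random walks and spanning forests. They show that forests have a quadratic advantage.

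## 1 INTRODUCTION

Let $G$ be a directed graph with $n$ nodes and $m$ edges. An α-random walk on $G$ halts at each step with probability $\alpha$ and otherwise follows a random out-edge. The PPR vector $\boldsymbol\pi_\sigma$ is the distribution of its endpoint when the start is drawn from a source distribution $\boldsymbol\sigma$. Applications such as graph clustering [1] need a small $\alpha$. This is the expensive case, because one walk takes about $1/\alpha$ steps and the power method takes about $\ln(1/\epsilon)/\alpha$ iterations.

Liao et al. [14] proposed two ways to combine these tools. The first applies power iterations to a Monte Carlo estimate. The second, progressive sampling, starts each new batch of walks from the residual of the current estimate. The resulting algorithm PPW uses no forward push and reaches very small $L1$-errors in their experiments. However, its analysis assumes that the residual has shrunk [14, Lemma 3.16], and it gives no lower bound. It is therefore unknown how many walks $K$ power iterations can replace. It is also unknown whether better sampling distributions, filters or reuse of earlier batch estimates could replace many more.

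We answer these questions for a class that allows all such modifications. A *span method* knows the graph, chooses the start and the weight of every walk, and selects its output with hindsight from the span of the vectors it has produced (Definition 2.1). Table 1 lists the results.

**Table 1: Worst-case number of samples for $L1$-error $\epsilon$ with $K\ge1$ power iterations.** Here $K,1/\alpha\le n^{0.01}$, $\Lambda=\ln(e+\alpha K/\epsilon)$, $L=\ln n$, and $c$ is a small constant. Graphs are weighted and may have loops. Undirected graphs have volume at most $n^2$ times their minimum degree.

| Graphs | Samples | Range | Necessary and sufficient |
|---|---|---|---|
| directed | walks | $\alpha K\le\epsilon\le c$ | $\Theta(n/\epsilon^2)$ |
| directed | walks | $\epsilon<\alpha K$, $\ 3\Lambda\le K\le c\Lambda/\alpha$ | $\Theta(n\Lambda^3/(\alpha K)^2)$ |
| undirected | walks | $\epsilon=1/n$, $\ 4L\le K\le cL/\sqrt\alpha$ | $\Theta(nL^5/(\alpha K^2)^2)$ |
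| undirected | forests | $\epsilon=1/n$, $\ 4L\le K\le cL/\sqrt\alpha$ | $\Theta(L^3/(\alpha K^2))$ |

Our contributions are the following.

**New lower bounds.** To our knowledge, these are the first lower bounds on the trade-off between α-random walks and power iterations. The main tool is a potential function evaluated at all dyadic scales simultaneously. The walks must make progress at every scale, whereas the progress of one walk, summed over all scales, is small.

**A matching algorithm.** Replacing the last power iterate in each batch of PPW by the average of the iterates makes it optimal up to a constant factor. At high accuracy and for small $\alpha$, the best cost of a span method on weighted directed graphs is $\Theta(n^{1/3}m^{2/3}\alpha^{-1}\ln(1/\epsilon))$ (Corollary 1). The largest worst-case speedup over the power method is thus of order $(m/n)^{1/3}$.

**A separation of forests from walks.** Put $Q=L^2/(\alpha K^2)$. The last two rows of Table 1 are $\Theta(nLQ^2)$ walks and $\Theta(LQ)$ forests, although a forest costs no more than $n$ walks in expectation [15].

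Some restriction on the algorithms is necessary, since directed Laplacian solvers compute PPR in almost linear time [6]. Our lower bounds do not cover such solvers, forward push, or estimators that use the interior nodes of a walk. The results are asymptotic, and we have not optimized constants.

## 2 PRELIMINARIES

Graphs have nonnegative edge weights and may have loops, and every node has an out-edge. A *simple* graph is unweighted and has no loops. Let $\mathbf P$ be the column-stochastic transition matrix, let $\alpha\le1/2$, and put
$$\mathbf H=(1-\alpha)\mathbf P,\qquad \psi(z)=\frac{\alpha}{1-(1-\alpha)z},\qquad \boldsymbol\Pi=\psi(\mathbf P)=\alpha(\mathbf I-\mathbf H)^{-1}.$$
Then $\boldsymbol\pi_\sigma=\boldsymbol\Pi\boldsymbol\sigma$, and a walk from $s$ has endpoint distribution $\boldsymbol\pi_s=\boldsymbol\Pi\mathbf e_s$. An estimate $\mathbf x$ has *error* $\|\boldsymbol\pi_\sigma-\mathbf x\|_1$ and *residual* $\mathbf r=\boldsymbol\sigma-\boldsymbol\Pi^{-1}\mathbf x$. Note that $\boldsymbol\pi_\sigma-\mathbf x=\boldsymbol\Pi\mathbf r$.

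Throughout, $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, and $n$ exceeds an absolute constant.

### 2.1 Span Methods

**Definition 2.1.** (Span method) A span method knows $G$, $\alpha$ and $\boldsymbol\sigma$, and it may be randomized. It maintains a subspace $U$, initially spanned by $\boldsymbol\sigma$, and adaptively performs the following operations.

- *Power step.* Choose $\mathbf v\in U$ and add $\mathbf P\mathbf v$ to $U$.
- *Batch.* Choose any list of start nodes $s_i$ and integer weights $w_i$. Run independent α-random walks from the $s_i$, observe their endpoints $t_i$, and add $\sum_iw_i\mathbf e_{t_i}$ to $U$.

It finally outputs any vector of $U$. It may use at most $n^{0.01}$ batches, and weights satisfy $|w_i|\le2^{n^{0.01}}$. It has *budget* $(K,T)$ if it always uses at most $K$ power steps and $T$ walks.

Finite-precision weights become integers after scaling. Some limit on batches is necessary, because $O(n\log n/\alpha)$ batches of one walk each suffice to make $U=\mathbb R^n$ with high probability.

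For a class of $n$-node graphs, let $T^*(K,\epsilon)$ be the least $T$ with the following property: for every graph in the class and every $\boldsymbol\sigma$, some span method with budget $(K,T)$ has error at most $\epsilon$ with probability at least $2/3$.

Let $\mathbf y_1,\dots,\mathbf y_B$ be the batch vectors. By induction on the operations, the output has the form
$$\mathbf x=p(\mathbf P)\boldsymbol\sigma+\sum_{j=1}^Bp_j(\mathbf P)\mathbf y_j \tag{1}$$
for polynomials $p,p_1,\dots,p_B$ with $\deg p\le K$. These polynomials may depend on the outcomes of all walks.

### 2.2 The State-of-the-art Solutions

To estimate $\boldsymbol\Pi\mathbf r$, draw $\tau$ starts $s_i$ from $|\mathbf r|/\|\mathbf r\|_1$ and return [2, 14]
$$\mathrm{MC}_\tau(\mathbf r)=\frac{\|\mathbf r\|_1}{\tau}\sum_{i=1}^\tau\operatorname{sgn}(\mathbf r(s_i))\,\mathbf e_{t_i}.$$
This estimator is unbiased, and its total variance is at most $\|\mathbf r\|_1^2/\tau$. The Cauchy–Schwarz inequality gives
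$$E\|\boldsymbol\Pi\mathbf r-\mathrm{MC}_\tau(\mathbf r)\|_1\le\sqrt{n/\tau}\,\|\mathbf r\|_1. \tag{2}$$
The algorithm PW [14] applies $K$ power iterations to $\mathrm{MC}_T(\boldsymbol\sigma)$, so its expected error is at most $(1-\alpha)^K\sqrt{n/T}$. PPW repeats this procedure on the residual. Both are span methods. So are their variants with importance sampling, damping, momentum or a flexible Krylov outer loop.

## 3 LOWER BOUNDS FOR α-RANDOM WALK ESTIMATORS

The hard graph has many components, each with a designated eigenvalue $\lambda$ of high multiplicity. The first term of (1) leaves an error proportional to $|\psi(\lambda)-p(\lambda)|$ in that component. We first bound how much of this error the walks can remove. We then choose the eigenvalues so that the geometric mean of $|\psi-p|$ is large for every $p$.

In this section we assume
$$K,\ 1/\alpha\le n^{0.01},\qquad T\le n^{1.04},\qquad 10^5\alpha\le\beta\le1/4, \tag{3}$$
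where $\beta$ is a free parameter. We put
$$D=2K+2,\qquad M=\lceil100D^2/\beta\rceil,\qquad\delta=\frac{\beta^2}{20M^2},\qquad d=\lceil\log_2(24/\delta)\rceil.$$
Thus $M=O(n^{0.03})$ and $d=O(\log((K+1)/\alpha))$.

### 3.1 Hub Graphs

**Definition 3.1.** (Gadget) Let $|\lambda|<1$. A *λ-gadget* is a Markov chain on a finite set $X$ that can exit to an external hub $h$. It has an entry state $o\in X$ and a function $\varphi:X\to\mathbb C$, extended by $\varphi(h)=0$, with the following properties.

- **(G1)** $\varphi(o)=1$ and $|\varphi|\le8$. From any $x\in X$, the expected value of $\varphi$ after one step is $\lambda\varphi(x)$.
- **(G2)** From any state, the expected time to reach $h$ is at most $5/\beta$.
- **(G3)** An α-random walk from $o$, conditioned on stopping before it reaches $h$, stops at a state with $|\varphi|\ge1$ with probability at least $1/4$.

A *hub graph* consists of $h$ and $2N$ copies of a gadget, indexed by $(u,\pm)$ for $u\in[N]$. From $h$, the walk moves to the entry state of a uniformly random copy.

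Suppose that a hub graph is a connected component of $G$. Define $\Gamma:\mathbb R^n\to\mathbb C^N$ by
$$(\Gamma\mathbf v)(u)=\sum_{x\in X}\varphi(x)\big(\mathbf v(u,+,x)-\mathbf v(u,-,x)\big).$$
By (G1) and the symmetry between the two signs,
$$\Gamma\mathbf P=\lambda\Gamma,\qquad\text{and hence}\qquad\Gamma\boldsymbol\Pi=\psi(\lambda)\Gamma. \tag{4}$$
We write $\kappa=|\psi(\lambda)|$, which is at most $1$.

### 3.2 The Progress Made by Random Walks

For $z\in\mathbb C$ let $\ell(z)=1-e^{-|z|^2/2}$, and for $\mathbf z\in\mathbb C^N$ let $\Phi(\mathbf z)=\sum_u\ell(\mathbf z(u))$. The potential $\Phi$ is a smoothed count of the coordinates that are not small. We have $\frac13\min(|z|^2,1)\le\ell(z)\le\min(|z|,1)$.

**Lemma 3.2.** *Identify $\mathbb C$ with $\mathbb R^2$. For all $z,a\in\mathbb C$, we have $|\nabla\ell(z)|\le1$ and*
$$\ell(z+a)-\ell(z)\ge\langle\nabla\ell(z),a\rangle-|a|^2/2, \tag{5}$$
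$$\tfrac12\big(\ell(z+a)+\ell(z-a)\big)-\ell(z)\ge\ell(a)\,(1-3\ell(z)). \tag{6}$$

*Proof.* The gradient has norm $|z|e^{-|z|^2/2}\le1$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^2$ and let $Y_z=1-\cos\langle\xi,z\rangle$, so that $\ell(z)=E[Y_z]$. The second derivative of $\ell$ along $a$ has absolute value at most $E\langle\xi,a\rangle^2=|a|^2$. This gives (5).

By the addition formula for the cosine, the left side of (6) equals $E[Y_a]-E[Y_aY_z]$. With $y=1-\ell(z)$,
$$E[Y_z^2]=\tfrac12(3-4y+y^4)=\tfrac12(1-y)^2(3+2y+y^2)\le3\ell(z)^2.$$
Hence $E[Y_aY_z]\le3\ell(a)\ell(z)$ by the Cauchy–Schwarz inequality. □

The next lemma shows that a heavy walk cannot decrease a small potential in expectation, and that a light walk decreases it only slightly. Define $g(x)=8\kappa x$ for $0\le x\le2400\kappa$, and $g(x)=0$ for larger $x$.

**Lemma 3.3.** *Let $\Phi(\mathbf z)\le N/6$ and $a\in\mathbb C$. If $t$ is the endpoint of an α-random walk from any node $s$ of the hub graph, then*
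$$E[\Phi(\mathbf z+a\Gamma\mathbf e_t)]-\Phi(\mathbf z)\ge-g(|a|).$$

*Proof.* Let $\eta$ be the probability that the walk stops before reaching $h$. By (G2) and (3), $\eta\le5\alpha/\beta$ and $32\eta\le1/300$.

Suppose first that the walk reaches $h$. Then $t$ has distribution $\boldsymbol\pi_h$. Each visit to $h$ causes a stop at $h$ with probability $\alpha$, and a stop at the next node with probability $\alpha(1-\alpha)$. Therefore $\boldsymbol\pi_h(h)\le1/(2-\alpha)\le2/3$.

Given $t\ne h$, consider the last departure from $h$. It shows that the copy containing $t$ is uniform, and that the state of $t$ is independent of the copy and distributed as in (G3). So $\Gamma\mathbf e_t=\pm\varphi(x)\mathbf e_u$, where $u$ and the sign are uniform and independent of $x\in X\cup\{h\}$, and $|\varphi(x)|\ge1$ with probability at least $1/12$. By (6), this case contributes at least
$$(1-\eta)\,\frac{\ell(a)}{12}\Big(1-\frac{3\Phi(\mathbf z)}N\Big)\ge\frac{\min(|a|^2,1)}{150}$$
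to the expected change of $\Phi$.

Otherwise the walk stays in its starting copy, which belongs to some pair $u$. Let $Z=(\Gamma\mathbf e_t)(u)$ on this event and $Z=0$ off it. The first case contributes zero to $E[\Gamma\mathbf e_t]$, so (4) gives $|E[Z]|\le8\kappa$. Also $E|Z|^2\le64\eta$. By (5), this case contributes at least $-8\kappa|a|-32\eta|a|^2$. It also contributes at least $-\eta$, because $0\le\ell\le1$.

For $|a|>1$, the total is at least $1/150-\eta\ge0$. For $|a|\le1$, it is at least $|a|^2/300-8\kappa|a|\ge-g(|a|)$. □

We now apply Lemma 3.3 at all scales. The result says that every further bit of accuracy costs $\Omega(N/\kappa^2)$ walks, even when the batches are combined with hindsight.

**Lemma 3.4.** *Suppose that $N\ge n^{0.9}$ and $|X|\le n^{0.1}$. Run a span method with at most $T$ walks, and let $T'$ be the number that start in the hub graph. With probability at least $1-e^{-\sqrt n}$, every $\mathbf c\in\mathbb C^B$ satisfies*
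$$\Big\|\vec1-\sum_jc_j\Gamma\mathbf y_j\Big\|_1\ge\frac N{20}\exp\Big(-\frac{10^6\kappa^2T'}{N}\Big).$$

*Proof.* Pad the run with empty batches and idle steps, so that it has $B=\lfloor n^{0.01}\rfloor$ batches and $T$ steps.

*Step 1: reduction to a fixed finite set of coefficients.* Write $\mathbf z(\mathbf c)=\vec1-\sum_jc_j\Gamma\mathbf y_j$. Minimizing $\|\operatorname{Re}\mathbf z\|_1+\|\operatorname{Im}\mathbf z\|_1$ is a real $L1$ regression in $2B$ unknowns. It has a basic optimal solution $\mathbf c^*$. That is, some unknowns are zero, and the others solve a nonsingular square subsystem of the real equations $\mathbf z(\mathbf c)=0$.

Every entry of $\Gamma\mathbf y_j$ has the form $\sum_xk_x\varphi(x)$ with integers $|k_x|\le T2^{n^{0.01}}$. It thus lies in a fixed set of size $\exp(O(n^{0.11}))$. A subsystem has at most $4B^2$ coefficients, and its right-hand side has entries in $\{0,1\}$. Hence $\mathbf c^*$ lies in a set $\mathcal C$ that does not depend on the run and has size at most $\exp(n^{0.2})$.

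Since $\|\mathbf z(\mathbf c^*)\|_1\le\sqrt2\,\|\mathbf z(\mathbf c)\|_1$ for all $\mathbf c$, it suffices to prove the bound on $\mathcal C$ with $12$ in place of $20$.

*Step 2: concentration.* Fix $\mathbf c\in\mathcal C$ and an integer $0\le k\le n^2$. Reveal the walks one at a time. If walk $i$ belongs to batch $j$, put $a_i=c_jw_i$. This number is determined before $t_i$ is revealed. Let
$$\mathbf z_i=\vec1-\sum_{i'\le i}a_{i'}\Gamma\mathbf e_{t_{i'}},\qquad\Phi_i=\Phi(2^k\mathbf z_i).$$
A walk changes at most one coordinate, so $|\Phi_i-\Phi_{i-1}|\le1$. By the maximal Azuma–Hoeffding inequality, the martingale part of $\Phi_i-\Phi_0$ stays in $[-N/50,N/50]$ except with probability
$$2\exp(-N^2/(5000T))\le\exp(-n^{0.7}).$$
By a union bound, this holds for all $\mathbf c\in\mathcal C$ and all $k\le n^2$ with probability at least $1-e^{-\sqrt n}$. Assume this event.

*Step 3: the cost of one scale.* Call $k$ *solved* if $\Phi_T\le N/12$. Suppose that $k$ is solved, and let $i_0$ be the least index such that $\Phi_i\le N/6$ for all $i\ge i_0$. Since $\Phi_0\ge N\ell(1)>N/3$, we have $\Phi_{i_0}\ge N/6-1$.

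Lemma 3.3 applies to every later walk that starts in the hub graph, and the other walks do not change $\Phi$. Hence
$$\sum_ig(2^k|a_i|)\ge\frac N6-1-\frac{2N}{50}-\frac N{12}\ge\frac N{25},$$
where the sum is over the $T'$ walks that start in the hub graph.

*Step 4: summing over scales.* For every $x\ge0$, a geometric sum gives $\sum_kg(2^kx)\le38400\kappa^2$. So at most $k^*=\lfloor10^6\kappa^2T'/N\rfloor$ scales are solved, and $k^*\le n^2$. Some $k\in\{0,\dots,k^*\}$ is therefore unsolved. For this $k$,
$$N/12<\Phi(2^k\mathbf z_T)\le2^{k^*}\|\mathbf z_T\|_1.$$
Since $\mathbf z_T=\mathbf z(\mathbf c)$, the lemma follows. □

### 3.3 Gadgets with a Prescribed Eigenvalue

A large gadget leaves room for few copies, which weakens Lemma 3.4. The next lemma shows that large gadgets are needed only where $|\psi|$ is small.

**Lemma 3.5.** *Let $\lambda=(1-\beta)e^{i\theta}$ with $|\theta|\le\pi$.*

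*(a) There is a λ-gadget with out-degrees at most $4$ such that $|X|=O(1/\beta)$ and $|\psi(\lambda)|^2|X|=O(\alpha^2/\beta^2)$.*

*(b) If $\beta d\le1$, then for some $\tilde\lambda$ with $|\tilde\lambda-\lambda|\le\delta$ there is a $\tilde\lambda$-gadget with out-degrees at most $2$ whose hub graph is simple. It satisfies $|X|=O(d/\beta)$ and $|\psi(\tilde\lambda)|^2|X|=O(d\alpha^2/\beta^2)$.*

*Proof.* We first realize any $\mu=re^{i\vartheta}$, with $r<1$ and $|\vartheta|\le\pi$, by a circulant chain as in [17]. Put
$$\nu=(1-r)/2,\qquad r'=r/(1-\nu),\qquad b=4+\lceil4|\vartheta|/\nu\rceil,\qquad\chi=e^{2\pi i/b}.$$
Let $\vartheta'\le|\vartheta|$ be the distance from $\vartheta$ to the nearest multiple of $2\pi/b$. Since $\tan(\pi/b)\le4/b$, we have $\vartheta'\tan(\pi/b)\le\nu\le1-r'$. Thus
$$r'\cos(\pi/b-\vartheta')\le r'(2-r')\cos(\pi/b)\le\cos(\pi/b).$$
This says that $r'e^{i\vartheta}$ lies in the convex hull of the powers of $\chi$. By Carathéodory's theorem, $\mu=\sum_{l=1}^3p_l\chi^{j_l}$ with distinct $j_l\in\mathbb Z_b$, $p_l\ge0$ and $\sum_lp_l=1-\nu$.

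Let $x\in\mathbb Z_b$ move to $x+j_l$ with probability $p_l$ and to $h$ with probability $\nu$. Then $\varphi(x)=\chi^x$ has eigenvalue $\mu$.

(a) Take $\mu=\lambda$ and $o=0$. Then $|\varphi|=1$ on $X$, the expected exit time is $2/\beta$, and $b\le5+8|\theta|/\beta$. With $\rho=(1-\alpha)(1-\beta)\ge0.7$,
$$|1-(1-\alpha)\lambda|^2=(1-\rho)^2+4\rho\sin^2(\theta/2)\ge\beta^2+\theta^2/4. \tag{7}$$
Hence $|\psi(\lambda)|^2(1+|\theta|/\beta)=O(\alpha^2/\beta^2)$, as required.

(b) Take $\mu=\lambda^d$. Since $\beta d\le1$, we have $|\mu|\ge1/4$ and $\nu\ge\beta d/4$. Since $|\vartheta|\le d|\theta|$, we have $b\le5+16|\theta|/\beta$.

Round each $p_l$ down to a multiple of $2^{-d}$ and give the excess to $h$. The new eigenvalue $\tilde\mu$ satisfies $|\tilde\mu/\mu-1|\le12\cdot2^{-d}$ and $1/8\le|\tilde\mu|<1$. Let $\tilde\lambda=\lambda(\tilde\mu/\mu)^{1/d}$, using the principal root. Then $\tilde\lambda^d=\tilde\mu$ and $|\tilde\lambda-\lambda|\le24\cdot2^{-d}\le\delta$.

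We simulate one transition by fair coin flips, in the manner of Knuth and Yao [12]. Split $\{0,1\}^d$ into lexicographic intervals, one for each outcome, with sizes proportional to the rounded probabilities. Call a prefix *mixed* if its extensions meet more than one interval. The empty prefix is mixed, and at most three prefixes of each length are mixed. For each $x\in\mathbb Z_b$, create

- a node $(x,v)$ for each mixed prefix $v$, where $(x,\emptyset)$ is the *main node* $x$;
- a delay path $[x,1]\to\dots\to[x,d]$, where $[x,d]=x$.

The node $(x,v)$ has one edge for each one-bit extension $v'$ of $v$. The edge goes to $(x,v')$ if $v'$ is mixed, to $[x+j_l,|v'|]$ if $v'$ determines outcome $l$, and to $h$ otherwise. The two heads are distinct because $v$ is mixed. There are no loops because $d\ge2$. The gadget has at most $4bd$ nodes, and we take $o=0$.

Put $\varphi([x,i])=\tilde\lambda^{i-d}\chi^x$. Let $\varphi(x,v)$ be $\tilde\lambda^{|v|-d}$ times the average of $\chi^{x+j_l}$ over the full extensions of $v$, where an exit to $h$ counts as $0$. The two definitions agree at main nodes because $\tilde\lambda^d=\tilde\mu$. Property (G1) follows, since $|\tilde\mu|\ge1/8$.

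The expected exit time is at most $d+d/\nu\le5/\beta$, which is (G2). For (G3), note that $|\varphi|\ge1$ on main and delay nodes. Starting from $o$, the remaining nodes receive at most $\sum_{i\ge1}3\cdot2^{-i}=3$ times as many expected visits as the main nodes. The probability of stopping at a node is $\alpha$ times its expected number of visits, so (G3) holds.

Finally, (7) and $\delta\le\beta/2$ give $|\psi(\tilde\lambda)|\le2|\psi(\lambda)|$. The last claim follows as in (a). □

### 3.4 The Error Left by Power Iterations

The classical Bernstein–Walsh argument bounds the maximum of $|\psi-p|$ from below. A maximum is not enough here, because a method can concentrate its walks on a few components. We use a discrete form of Jensen's formula instead. Let $\omega=e^{2\pi i/M}$.

**Lemma 3.6.** *Let $a\ge1+\beta$, and let $|w_k-\omega^k|\le\beta/M^2$ for $k\in\mathbb Z_M$. Let $q$ be a monic polynomial of degree at most $D$, and let $0\le D'\le D$. Then there is a set $S\subseteq\mathbb Z_M$ with $|S|\ge M/2$ on which the geometric mean of $|q(w_k)|/|w_k+a|^{D'}$ is at least $e^{-2}a^{-2D}$.*

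*Proof.* For each root $\zeta$ of $q$, delete an index $k(\zeta)$ for which $\omega^{k(\zeta)}$ is nearest to $\zeta$. Let $S$ be the set of remaining indices, so $|S|\ge M-D\ge M/2$.

Fix a root $\zeta$ and put $\mu=\max(1,|\zeta|)$. To bound its factors, rotate so that $k(\zeta)=0$ and $|\arg\zeta|\le\pi/M$. Then $1,\zeta,\dots,\zeta^{M-1}$ lie in a sector of half-angle $\pi/2-\pi/(2M)$. Consequently,
$$\prod_{k\ne k(\zeta)}|\zeta-\omega^k|=\Big|\sum_{j<M}\zeta^j\Big|\ge\mu^{M-1}\sin\frac\pi{2M}\ge\frac{\mu^{M-1}}M.$$
Each factor is at most $2\mu$, so the product over $S$ is at least $2^{-D}/M$.

For $k\in S$, we have $|\zeta-\omega^k|\ge\frac12|\omega^k-\omega^{k(\zeta)}|\ge2/M$. Replacing every $\omega^k$ by $w_k$ therefore multiplies the product by at least $(1-1/M)^M\ge1/4$. Multiplying over the roots gives
$$\prod_{k\in S}|q(w_k)|\ge(2^{D+2}M)^{-D}.$$

Next, $\prod_k|\omega^k+a|\le2a^M$, and each factor is at least $\beta$. Thus
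$$\prod_{k\in S}|w_k+a|\le(1+M^{-2})^M\cdot2a^M\beta^{-D}\le4a^M\beta^{-D}.$$
The product of the ratios over $S$ is at least $a^{-MD}\big(16M(2/\beta)^D\big)^{-D}$. By the choice of $M$, we have $D\ln(16M)+D^2\ln(2/\beta)\le M$. So the product is at least $(ea^D)^{-M}$, and taking the $|S|$-th root proves the lemma. □

**Lemma 3.7.** *In each case below, there are points $\lambda_k$, $k\in\mathbb Z_M$, with the following property. For every polynomial $p$ of degree at most $K$, the geometric mean of $|\psi(\lambda_k)-p(\lambda_k)|$ over some set of at least $M/2$ indices is at least the stated value.*

*(a) The points satisfy $|\lambda_k|=1-\beta$, and the value is $c(\alpha/\beta)e^{-8\beta K}$. The property persists if each point is moved by at most $\delta$.*

*(b) The points lie in $[0,1-\beta]$, and the value is $c(\alpha/\beta)e^{-12\sqrt\beta K}$.*

*Proof.* Put $z_0=1/(1-\alpha)$ and $\Delta=z_0/(1-\beta)-1$. Then $\beta\le\Delta\le2\beta$ and $\psi(z)=\alpha z_0/(z_0-z)$. In each case we define a map $z(w)$ and take $\lambda_k=z(\omega^k)$.

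(a) Let $a=1+\Delta$ and $z(w)=(1-\beta)(aw+1)/(w+a)$. This maps the unit circle onto the circle of radius $1-\beta$. Substitution gives
$$\psi(z(w))=A(w+a),\qquad A=\frac{\alpha a}{a^2-1}\ge\frac\alpha{4\beta}.$$
Hence $(\psi-p)(z(w))=Aq(w)/(w+a)^K$ for a monic $q$ of degree $K+1$.

The inverse map is $w=(au-1)/(a-u)$ with $u=z/(1-\beta)$. Changing $u$ to $u'$ changes $w$ by
$$\frac{(a^2-1)(u'-u)}{(a-u)(a-u')}.$$
So moving $\lambda_k$ by at most $\delta$ moves $w$ by at most $20\delta/\beta=\beta/M^2$. Lemma 3.6 applies, and $a^{2D}\le e^{8\beta(K+1)}$.

(b) Let $a>1$ solve $(a-1)^2=4a\Delta$. Then $a\ge1+\beta$ and $\ln a\le2\sqrt\Delta\le\sqrt{8\beta}$. Put
$$v(w)=(w+a)(w+1/a),\qquad z(w)=z_0(w+1)^2/v(w).$$
Equivalently, $z(w)=(1-\beta)(u+1)^2/(4u)$ with $u=(aw+1)/(w+a)$. So $z$ maps the unit circle into $[0,1-\beta]$. Substitution gives
$$\psi(z(w))=\frac{A\,v(w)}w,\qquad A=\frac\alpha{4\Delta}\ge\frac\alpha{8\beta}.$$
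Hence $(\psi-p)(z(w))=Aq(w)/(w\,v(w)^K)$ for a monic $q$ of degree $2K+2$. On the unit circle, $|v(w)|\le|w+a|^2$. Lemma 3.6 applies with $D'=2K$, and $a^{2D}\le e^{12\sqrt\beta(K+1)}$. □

### 3.5 The Lower Bound

**Theorem 3.8.** *There are absolute constants $c_1,C_1>0$ such that the following holds under (3). In each case below, there are an $n$-node graph with at most $3n$ edges and a source $\boldsymbol\sigma$ on which every span method with budget $(K,T)$ has, with probability $1-o(1)$, error at least the stated value.*

*(a) Weighted directed graphs:*
$$c_1\frac\alpha\beta\exp\Big(-8\beta K-C_1\frac{\alpha^2}{\beta^2}\cdot\frac Tn\Big).$$

*(b) Simple directed graphs, if $\beta d\le1$: the value in (a) with $dT$ in place of $T$.*

*(c) Weighted undirected graphs: the value in (a) with $12\sqrt\beta K$ in place of $8\beta K$.*

*Proof.* For (a) and (b), apply Lemma 3.5 to the points of Lemma 3.7(a). Write $X_k$ for the resulting gadgets and $\lambda_k$ for their actual eigenvalues.

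For (c), take the points of Lemma 3.7(b). The gadget $X_k$ is a single node with $\varphi=1$, a loop of weight $\lambda_k$, and an undirected edge of weight $1-\lambda_k$ to the hub. It satisfies (G1)–(G3), and $\psi(\lambda_k)\le\alpha/\beta$.

Let $G$ contain $M$ disjoint hub graphs, where the $k$-th has $N_k=\lfloor n/(6M|X_k|)\rfloor$ pairs of copies of $X_k$. Together they have at most $n/2$ nodes and at most five edges per node. The remaining nodes form a separate cycle. By (3), $N_k\ge n^{0.9}$ and $|X_k|\le n^{0.1}$. Thus Lemma 3.4 holds in all $M$ components with probability $1-o(1)$.

Let $\boldsymbol\sigma$ put mass $1/(MN_k)$ on the entry state of each copy $(u,+)$ in component $k$. Let $\Gamma_k$ be the map of that component, and let $T_k$ count the walks that start there. By (1) and (4),
$$\Gamma_k(\boldsymbol\pi_\sigma-\mathbf x)=\frac{(\psi-p)(\lambda_k)}{MN_k}\,\vec1-\sum_jp_j(\lambda_k)\Gamma_k\mathbf y_j. \tag{8}$$
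Since $\sum_k\|\Gamma_k\mathbf v\|_1\le8\|\mathbf v\|_1$, Lemma 3.4 yields
$$\|\boldsymbol\pi_\sigma-\mathbf x\|_1\ge\frac1{160M}\sum_k|(\psi-p)(\lambda_k)|\,e^{-\gamma_k},\qquad\gamma_k=\frac{10^6|\psi(\lambda_k)|^2T_k}{N_k}.$$
Because $\sum_kT_k\le T$, we have
$$\frac1M\sum_k\gamma_k=O\Big(\frac Tn\max_k|\psi(\lambda_k)|^2|X_k|\Big).$$
The maximum is $O(\alpha^2/\beta^2)$ in cases (a) and (c), and $O(d\alpha^2/\beta^2)$ in case (b). Restrict the sum in the error bound to the indices given by Lemma 3.7. The inequality of arithmetic and geometric means then gives the theorem. □

## 4 OPTIMAL PROGRESSIVE SAMPLING ON DIRECTED GRAPHS

### 4.1 Variance Reduction by Averaged Power Iterations

Algorithm 1 is PPW with one change: each batch ends with a linear combination of the power iterates. The combination is given by a *filter* $R(z)=\sum_{k<J}R_kz^k$ with $R(1)=1$. The original PPW corresponds to $R(z)=z^{J-1}$. The algorithm uses $BJ$ power steps, including those in Line 3.

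```
Algorithm 1: Filtered progressive sampling
Input:  G, σ, α, number of batches B, filter R of degree < J,
        an unbiased estimator Est(r) of Πr
Output: An estimate x of π_σ
1  x ← 0;
2  for j = 1 : B do
3      r ← σ − (x − (1−α)Px)/α;
4      x_0 ← x + Est(r);
5      for k = 1 : J−1 do  x_k ← ασ + (1−α)P x_{k−1};
6      x ← Σ_{k<J} R_k x_k;
7  return x;
```

**Lemma 4.1.** *Let $\boldsymbol\xi=\boldsymbol\Pi\mathbf r-\mathrm{Est}(\mathbf r)$ be the sampling error of a batch. After the batch, $\boldsymbol\pi_\sigma-\mathbf x=R(\mathbf H)\boldsymbol\xi$, and the new residual is $\mathbf r'=\frac1\alpha(\mathbf I-\mathbf H)R(\mathbf H)\boldsymbol\xi$.*

*Proof.* We have $\boldsymbol\pi_\sigma-\mathbf x_0=\boldsymbol\xi$, and hence $\boldsymbol\pi_\sigma-\mathbf x_k=\mathbf H^k\boldsymbol\xi$. The first claim follows from $R(1)=1$. Multiplying by $\boldsymbol\Pi^{-1}$ gives the second. □

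**Warm up: the original filter.** Let $G$ be a perfect matching, let $\boldsymbol\sigma$ be uniform, and run the first batch of PPW with $\tau\ge n$ walks. For an edge $\{u,v\}$, let $Y$ be the difference between the numbers of walks ending at $u$ and at $v$. Then $E[Y^2]=2\tau/n$ and $E[Y^4]\le4E[Y^2]^2$, so Hölder's inequality gives $E|Y|\ge\frac12\sqrt{2\tau/n}$. The matrix $\mathbf P$ negates the difference across an edge. By Lemma 4.1,
$$E\|\mathbf r'\|_1=\Omega\big((1-\alpha)^J\alpha^{-1}\sqrt{n/\tau}\big).$$
For every $J\le1/\alpha$, this batch increases the expected residual norm unless $\tau=\Omega(n/\alpha^2)$. Averaging reduces the requirement by a factor of $J^2$.

**Lemma 4.2.** *Run Algorithm 1 with $R(z)=\frac1J\sum_{k<J}z^k$ and $\mathrm{Est}=\mathrm{MC}_\tau$, where $\tau=\lceil64n/(\alpha J)^2\rceil$. On every weighted directed graph, the expected error is at most $\frac12\alpha J\cdot4^{-B}$.*

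*Proof.* The sum telescopes, so $\mathbf r'=(\mathbf I-\mathbf H^J)\boldsymbol\xi/(\alpha J)$. Conditioned on $\mathbf r$, inequality (2) gives $E\|\boldsymbol\xi\|_1\le\alpha J\|\mathbf r\|_1/8$. Hence $E\|\mathbf r'\|_1\le\|\mathbf r\|_1/4$. The residual entering the last batch therefore has expected norm at most $4^{1-B}$. The final error is at most the norm $\|\boldsymbol\xi\|_1$ of that batch. □

### 4.2 The Optimal Trade-off

**Theorem 4.3.** *Let $1\le K\le n^{0.01}$, $1/\alpha\le n^{0.01}$ and $\Lambda=\ln(e+\alpha K/\epsilon)$. On weighted directed graphs:*

*(a) if $\alpha K\le\epsilon\le c$, then $T^*(K,\epsilon)=\Theta(n/\epsilon^2)$;*

*(b) if $\epsilon<\alpha K$ and $3\Lambda\le K\le c\Lambda/\alpha$, then $T^*(K,\epsilon)=\Theta\big(n\Lambda^3/(\alpha K)^2\big)$.*

*If also $K\ge C\Lambda\ln(K/\alpha)$, both statements hold on simple directed graphs, with the lower bounds divided by $\ln(K/\alpha)$.*

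*Proof.* *Upper bounds.* For (a), use (2) with $\tau=\lceil9n/\epsilon^2\rceil$ and Markov's inequality. For (b), use Lemma 4.2 with $B=\lceil\Lambda\rceil+1$ and $J=\lfloor K/B\rfloor\ge K/(6\Lambda)$. The expected error is at most $\alpha Ke^{-\Lambda}/8\le\epsilon/8$. The number of walks is $B\tau=O(n\Lambda^3/(\alpha K)^2)$.

*Lower bounds.* Both claimed bounds are $O(n^{1.03})$, so we may assume $T\le n^{1.04}$. Let $C_2=\max(32,\ e^2/c_1)$. For small enough $c$, each choice of $\beta$ below satisfies (3).

For (a), take $\beta=\alpha/(C_2\epsilon)\le1/(C_2K)$. By Theorem 3.8(a), the error is at least
$$\epsilon\exp\big(1-C_1C_2^2\epsilon^2T/n\big).$$
Error at most $\epsilon$ thus forces $T=\Omega(n/\epsilon^2)$.

For (b), take $\beta=\Lambda/(C_2K)$. Since $\alpha K/\epsilon\ge e^\Lambda/4$ and $\Lambda\le e^{\Lambda/2}$, we have $c_1\alpha/\beta\ge\epsilon e^{\Lambda/2}$. The error is then at least
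$$\epsilon\exp\Big(\frac\Lambda4-C_1C_2^2\,\frac{(\alpha K)^2}{\Lambda^2}\cdot\frac Tn\Big).$$
This forces $T=\Omega(n\Lambda^3/(\alpha K)^2)$.

In both cases $\beta\le\Lambda/K$. The additional hypothesis therefore gives $\beta d\le1$, and Theorem 3.8(b) proves the claim for simple graphs. □

Following [14], define the *cost* of a budget $(K,T)$ as $Km+T/\alpha$.

**Corollary 1.** *Let $3n\le m\le cn/\alpha^3$, $\epsilon\le\alpha^3$ and $\alpha^{-1}\ln(1/\epsilon)\le n^{0.01}$. On weighted directed graphs with $n$ nodes and $m$ edges, the optimal worst-case cost of a span method that has error at most $\epsilon$ with probability at least $2/3$ is*
$$\Theta\big(n^{1/3}m^{2/3}\alpha^{-1}\ln(1/\epsilon)\big).$$

*Proof.* For the upper bound, use Lemma 4.2 with $J=\lceil(n/m)^{1/3}/\alpha\rceil$ and $B=\lceil\ln(1/\epsilon)\rceil+2$.

For the lower bound, we may assume $K\le n^{0.01}$ and $T\le n^{1.04}$, since otherwise the cost is already large enough. Apply Theorem 3.8(a) with $\beta=10^5\alpha(m/n)^{1/3}$. Add edges among the nodes of the spare cycle until the graph has $m$ edges, which does not affect the proof.

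For small $c$, we have $c_1\alpha/\beta\ge\alpha^2\ge\epsilon^{2/3}$. So error at most $\epsilon$ requires
$$8\beta K+C_1(\alpha/\beta)^2T/n\ge\tfrac13\ln(1/\epsilon).$$
Hence either $K=\Omega(\beta^{-1}\ln(1/\epsilon))$ or $T=\Omega(n(\beta/\alpha)^2\ln(1/\epsilon))$. Each alternative gives the claimed cost. □

For example, take the density $m=\Theta(n\log n)$ considered in [14]. In the range of Corollary 1, the best span method improves on the power method's cost $m\alpha^{-1}\ln(1/\epsilon)$ by a factor of $\Theta((\log n)^{1/3})$.

## 5 SPANNING FORESTS VERSUS RANDOM WALKS

Now let $G$ be undirected. Let $d(u)$ be the weighted degree of $u$, where a loop counts once. Put $\mathrm{vol}=\sum_ud(u)$ and $d_{\min}=\min_ud(u)$. We consider the class of weighted graphs with $\mathrm{vol}\le n^2d_{\min}$. It contains every simple graph without isolated nodes. It also contains the graph of Theorem 3.8(c), which has $d_{\min}=1$ and $\mathrm{vol}\le2n$.

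In this section, $\langle\mathbf u,\mathbf v\rangle=\sum_i\mathbf u(i)\mathbf v(i)/d(i)$, and $\|\cdot\|$ is the associated norm. The matrix $\mathbf P$ is self-adjoint for this inner product, and $0\prec\boldsymbol\Pi\preceq\mathbf I$. Moreover,
$$\|\mathbf v\|_1^2\le\mathrm{vol}\cdot\|\mathbf v\|^2,\qquad\|\boldsymbol\sigma\|^2\le1/d_{\min}. \tag{9}$$

### 5.1 Spanning Forests Estimators

A random rooted spanning forest is drawn with probability proportional to the product of its edge weights times $\prod_{\text{roots }u}\frac\alpha{1-\alpha}d(u)$. Liao et al. use two estimators of $\boldsymbol\Pi\mathbf v$. The first moves the total of $\mathbf v$ in each tree to the root. The second, written $\mathbf S\mathbf v$, spreads that total over the tree in proportion to degree.

We use the known identity $E[\mathbf S]=\boldsymbol\Pi$ (see [14, Lemma 4.1], and [18] for weighted graphs). Note that $\mathbf S$ is the orthogonal projection onto the vectors that are proportional to degree on each tree.

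A *forest method* is a span method in which batches are replaced by draws of independent forests. Once a forest is drawn, the method may apply either estimator to any vectors, any number of times, and add the results to $U$. Define $F^*(K,\epsilon)$ like $T^*(K,\epsilon)$, counting forests.

### 5.2 The Two Trade-offs

Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. We use the Fejér filter
$$R(z)=\frac{1-\mathcal T_J(z)}{J^2(1-z)},\qquad R(\cos\theta)=\Big(\frac{\sin(J\theta/2)}{J\sin(\theta/2)}\Big)^2.$$
It has degree $J-1$ and $R(1)=1$. On $[-1,1]$ it satisfies
$$0\le R(z)\le1,\qquad(1-z)R(z)\le2/J^2. \tag{10}$$

**Lemma 5.1.** *With this filter, Algorithm 1 achieves $E\|\boldsymbol\pi_\sigma-\mathbf x\|_1^2\le n^24^{-B}$ using, in each batch, either (a) $\tau=\lceil8/(\alpha J^2)\rceil$ forests, or (b) $\tau=\lceil64n/(\alpha J^2)^2\rceil$ walks with integer weights of absolute value at most $n$.*

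*Proof.* (a) Let $\mathrm{Est}(\mathbf r)$ be the average of $\mathbf S\mathbf r$ over $\tau$ forests. Since $\mathbf S$ is an orthogonal projection,
$$E\|\mathbf S\mathbf r\|^2=E\langle\mathbf r,\mathbf S\mathbf r\rangle=\langle\mathbf r,\boldsymbol\Pi\mathbf r\rangle.$$
Thus $E\|\boldsymbol\xi\|^2\le\langle\mathbf r,\boldsymbol\Pi\mathbf r\rangle/\tau$. By Lemma 4.1 and (10),
$$E\langle\mathbf r',\boldsymbol\Pi\mathbf r'\rangle=\frac1\alpha E\langle\boldsymbol\xi,(\mathbf I-\mathbf H)R(\mathbf H)^2\boldsymbol\xi\rangle\le\frac{2}{\alpha J^2}E\|\boldsymbol\xi\|^2\le\frac14\langle\mathbf r,\boldsymbol\Pi\mathbf r\rangle.$$
The claim follows from (9) and $\|\boldsymbol\Pi\mathbf r\|^2\le\langle\mathbf r,\boldsymbol\Pi\mathbf r\rangle\le\|\mathbf r\|^2$.

(b) Assume $\mathbf r\ne0$. On the support of $\mathbf r$, put $f(u)=|\mathbf r(u)|/d(u)$, and define
$$f^*=\max_uf(u),\qquad w(u)=\min\{\lceil f^*/f(u)\rceil,\ n\},\qquad Z=\sum_u\frac{|\mathbf r(u)|}{w(u)}.$$
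Start a walk at $s$ with probability $|\mathbf r(s)|/(Zw(s))$. If it ends at $t$, then $Z\operatorname{sgn}(\mathbf r(s))w(s)\mathbf e_t$ is an unbiased estimate of $\boldsymbol\Pi\mathbf r$. Let $\mathrm{Est}(\mathbf r)$ be the average of $\tau$ such samples.

We have $|\mathbf r(u)|w(u)\le2f^*d(u)$ and $\sum_ud(u)\boldsymbol\pi_u(v)=d(v)$. The expected squared norm of one sample is therefore
$$Z\sum_u|\mathbf r(u)|w(u)\sum_v\frac{\boldsymbol\pi_u(v)}{d(v)}\le2nf^*Z.$$
Furthermore, $1/w(u)\le f(u)/f^*+1/n$ and $f^*\le\|\mathbf r\|/\sqrt{d_{\min}}$. Together with (9), these give
$$f^*Z\le\|\mathbf r\|^2+f^*\|\mathbf r\|_1/n\le2\|\mathbf r\|^2.$$
So $E\|\boldsymbol\xi\|^2\le4n\|\mathbf r\|^2/\tau$. By Lemma 4.1 and (10),
$$E\|\mathbf r'\|^2\le\Big(\frac2{\alpha J^2}\Big)^2E\|\boldsymbol\xi\|^2\le\frac14\|\mathbf r\|^2.$$
We conclude as in (a). □

**Theorem 5.2.** *Let $L=\ln n$, let $K,1/\alpha\le n^{0.01}$, and let $4L\le K\le cL/\sqrt\alpha$. On weighted undirected graphs with $\mathrm{vol}\le n^2d_{\min}$,*
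$$T^*(K,1/n)=\Theta\Big(\frac{nL^5}{\alpha^2K^4}\Big),\qquad F^*(K,1/n)=\Theta\Big(\frac{L^3}{\alpha K^2}\Big).$$

*Proof.* For the upper bounds, apply Lemma 5.1 with $B=\lceil2\log_2n\rceil+1\le4L$ and $J=\lfloor K/B\rfloor$. By Markov's inequality, the error exceeds $1/n$ with probability at most $1/4$.

For the lower bounds, take $\beta=(L/(100K))^2$, which satisfies (3) for small $c$. Use the graph and source of Theorem 3.8(c).

*Walks.* The claimed bound is below $n^{1.04}$, so we may assume $T\le n^{1.04}$. The error is at least
$$c_1n^{-0.13}\exp\big(-C_1(\alpha/\beta)^2T/n\big).$$
Error at most $1/n$ forces $T=\Omega(nL\beta^2/\alpha^2)$, as claimed.

*Forests.* Suppose that the method draws $F\le\beta L/(10\alpha)$ forests. Their distribution does not depend on the method, so we draw them in advance. Each hub graph is a star with loops at the leaves. Call a pair of leaves $(u,\pm)$ *untouched* if neither leaf is a root in any of the forests. Two such leaves have the same degree and always belong to the tree of the hub. Both estimators thus give them equal values, whatever the input vector. Hence coordinate $u$ of the sum over $j$ in (8) is zero.

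In each forest, condition on the parent of each hub, or on the hub being a root. This forces at most one leaf per star to be a root. Every other leaf of component $k$ is independently a root with probability
$$\frac{\alpha/(1-\alpha)}{\alpha/(1-\alpha)+1-\lambda_k}=\psi(\lambda_k)\le\frac\alpha\beta.$$
So at least $N_k-F\ge N_k/2$ pairs are independently untouched, each with probability at least $(1-\alpha/\beta)^{2F}\ge n^{-0.4}$. By the Chernoff bound, with probability $1-o(1)$ every component has at least $N_kn^{-0.4}/4$ untouched pairs.

On this event, (8), Lemma 3.7(b) and the inequality of arithmetic and geometric means give
$$\|\boldsymbol\pi_\sigma-\mathbf x\|_1\ge\frac{n^{-0.4}}{4M}\sum_k|(\psi-p)(\lambda_k)|=\Omega(n^{-0.53})>\frac1n.$$
Therefore $F^*=\Omega(\beta L/\alpha)$, as claimed. □

## 6 RELATED WORK

**Residual-corrected Monte Carlo.** Sampling from the residual of a linear system goes back to Halton [9]. Benzi et al. [3] analyze schemes that alternate it with Richardson steps. The work closest to ours is that of Liao et al. [14], whose algorithm PPW is the basis of Algorithm 1.

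Forest estimators were developed by Pilavci et al. [18] and brought to PPR in [15]. The projection property used in Lemma 5.1 also underlies the variance analysis in [18], and [19] adds a gradient step to reduce the variance. Cesàro averages and Fejér polynomials are classical filters. Our contribution on the algorithmic side is to show that they give the optimal number of samples. Jin et al. [11] give upper bounds on a related trade-off for Markov decision processes, between matrix-vector products and one-step samples.

**Lower bounds.** The span assumption is standard in first-order optimization [16], and Goyal and Grand-Clément [8] use it for value iteration. Dereziński et al. [7] and Chen et al. [5] prove matrix-vector lower bounds for linear systems without this assumption. These bounds do not allow walk samples. They reduce the problem to uniform polynomial approximation, and the conformal maps in Lemma 3.7 belong to the same tradition. Query lower bounds for PPR, such as [4, 10], count accesses to the graph. They cannot exceed the cost of reading it, so they do not constrain methods that perform full power iterations.

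**Other PPR algorithms.** Forward push [1] and the bidirectional methods FORA [20] and SpeedPPR [21] update individual coordinates, so they are not span methods. Neither are the algorithms based on Laplacian solvers [6, 13], whose dependence on $1/\alpha$ is at most polylogarithmic. Corollary 1 shows that, in its parameter range, span methods cannot achieve such a dependence.

## 7 CONCLUSION

We determined how many Monte Carlo samples $K$ power iterations can replace in a span method, for weighted graphs and the ranges in Table 1. On directed graphs, the worst-case saving is only a constant factor until the target error falls below $\alpha K$. Beyond that point, progressive sampling with averaged iterates is optimal. On undirected graphs, forests need $\Theta(Q)$ samples per bit of accuracy where walks need $\Theta(nQ^2)$, with $Q=\ln^2n/(\alpha K^2)$.

Three questions remain open: the logarithmic gap on simple directed graphs, the exact exponents on simple undirected graphs, and the trade-off for estimators that count every node visited by a walk.
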